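# Averaging Thresholds in Online EV Charging: A Short Proof of the Optimal Competitive Ratio

Claude

*Autonomous unpublished manuscript*

*Abstract*—An electric vehicle (EV) is charged at a limited rate, over an unknown horizon, at prices in $[p_{\min},p_{\max}]$ that are revealed one at a time. Each unit left uncharged costs $\alpha\ge p_{\min}>0$. Yi, Lin and Chen determined the optimal deterministic competitive ratio of this problem. They showed that it is at most $\min\{\sqrt{\alpha/p_{\min}},\,p_{\max}/p_{\min}\}$ and tends to $p_{\max}/p_{\min}$ as $\alpha\to\infty$. We give a short, self-contained proof of their theorem. The offline optimum is an integral of the amounts left uncharged by fixed-threshold rules. A weighted average of these rules is automatically feasible, and one pointwise inequality gives its competitive ratio. One expectation gives the matching lower bound. The argument needs neither a characterization of worst-case inputs nor a separate treatment of the rate limit, and it covers every real battery capacity. We also recover the optimality of the original algorithms, for the capacities at which they are defined.

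## I. Introduction

Real-time pricing rewards an EV owner for moving the charging load to cheap time slots. An owner who waits for a lower price, however, may have to leave with a partly empty battery. Yi, Lin and Chen [1] model this trade-off by adding a linear dissatisfaction term to the electricity bill. They find the best competitive ratio achievable when neither future prices nor the departure time are known.

Their algorithms charge just enough to maintain a target ratio. Competitiveness then holds by design, and the work lies in proving feasibility. They first drop the rate limit and maximize the total charge over all price sequences. They then restore the limit by splitting the battery into sub-problems and distributing the prices among them.

In this paper, we start from schedules that are already feasible. The *threshold rule* at level $q$ charges as fast as possible whenever the price is at most $q$. The constraints are convex, so every average of threshold rules respects both the capacity and the rate limit. It only remains to choose the weights. Our contributions are the following.

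▷ After stating the problem and the theorem in Sec. III, we express the offline optimum through threshold rules in Sec. IV.

▷ In Sec. V-A and V-B, we prove matching upper and lower bounds for every real capacity, and derive the formulas and estimates for the optimal ratio. Under the rate limit, [1] attains the ratio for rational capacities and approximates it for the others.

▷ In Sec. V-C, we deduce that the particular algorithms of [1] are optimal too. Sec. VI compares the proofs.

## II. Related Work

The model and the theorem are due to [1]. A journal version [2] announces the same result; we have not examined its proofs, and our comparison is with [1]. The method of maintaining a target ratio comes from the work of El-Yaniv et al. [3] on one-way trading and is developed in [4].

Our tools have a history in selling problems. El-Yaniv et al. [3] observed that a randomized search rule can be averaged into a deterministic fractional one. Random fixed prices appear in revenue management as price skimming [5], [6]. The closest argument to our upper bound is that of Sun et al. [7, Theorem 1]. They obtain the ratio $1+\ln(p_{\max}/p_{\min})$ for multi-unit selling by comparing, at each price level, the sales of a fixed price with those of the offline optimum. Our lower bound is the usual application of Yao's principle [8] to a monotone sequence stopped at random, as in online knapsack [9] and $k$-search [10]. We claim none of these techniques as new. We supply weights that make them exact for the cost-plus-dissatisfaction objective, in both regimes of $\alpha$ at once.

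Another line of work lets the threshold depend on the amount already traded. It covers maximization with rate limits [11], [12], and purchasing with a deadline and switching costs [13]. Sec. VI shows that the direct adaptation of this method to the present problem is not optimal under the rate limit.

## III. EV Charging Problem Formulation

In slot $t$, the owner sees a price $p(t)\in[p_{\min},p_{\max}]$ and irrevocably charges an amount $v(t)$. The price bounds, the capacity $c>0$ and the penalty $\alpha$ are known, but the horizon $T$ is not. The problem is

$$EVC:\quad \min\ \sum_{t=1}^T p(t)v(t)+\alpha\Big(c-\sum_{t=1}^T v(t)\Big)\quad\text{s.t.}\quad \sum_{t=1}^T v(t)\le c,\quad 0\le v(t)\le 1 .$$

The objective value after $t$ slots is

$$\eta^t=\alpha c-\sum_{\tau\le t}(\alpha-p(\tau))\,v(\tau), \tag{1}$$

and we call the sum in (1) the *saving*. Let $OPT(t)$ be the offline optimum for the first $t$ prices. An online algorithm is *$\pi$-competitive* if it is feasible and $\eta^T\le\pi\,OPT(T)$ on every input. For a randomized algorithm, $\eta^T$ is replaced by its expectation.

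The rate limit $v(t)\le1$ is redundant when $c\le1$. Hence the problem without a rate limit is, after rescaling, the case $c=1$. If $\alpha=p_{\min}$, never charging has ratio 1. If $p_{\min}=p_{\max}<\alpha$, charging as fast as possible has ratio 1. We set these trivial cases aside and write $\theta=p_{\max}/p_{\min}$.

The following statement collects the main results of [1].

**Theorem 1.** *Let $0<p_{\min}<p_{\max}$ and $\alpha>p_{\min}$. There is a number $\pi^*$ such that the following hold for every real $c>0$.*

*(i) Some deterministic online algorithm for EVC is $\pi^*$-competitive.*

*(ii) No online algorithm, deterministic or randomized, has a smaller ratio.*

*(iii) The equation $\frac{a}{p_{\max}}\ln\frac{a-p_{\min}}{a-p_{\max}}=1$ has a unique root $a=\alpha^*$ in $(p_{\max},\infty)$. If $\alpha>\alpha^*$, then*

$$\pi^*=\frac{p_{\max}}{p_{\max}-(\alpha-p_{\max})\ln\frac{\alpha-p_{\min}}{\alpha-p_{\max}}}. \tag{2}$$

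*Otherwise, $\pi^*$ is the unique root $\pi>1$ of*

$$\pi\ln\frac{\alpha-p_{\min}}{\alpha-\alpha/\pi}=1. \tag{3}$$

*Moreover, $\pi^*\le\min\{\sqrt{\alpha/p_{\min}},\theta\}$, and $\pi^*\to\theta$ as $\alpha\to\infty$ with the price bounds fixed.*

*(iv) The fixed-target and adaptive algorithms of [1], described in Sec. V-C, are $\pi^*$-competitive. This holds for every $c$ without the rate limit, and for rational $c$ with it.*

The four parts are proved below as Theorems 4–7.

## IV. Optimal Offline Algorithm

By the end of slot $t$, the threshold rule at level $q$ has charged

$$m_t(q)=\min\big\{c,\ \#\{\tau\le t: p(\tau)\le q\}\big\}.$$

Its charge in slot $t$ is $u_t(q)=m_t(q)-m_{t-1}(q)$. For each $q$, this is a feasible online schedule, and $u_t(q)=0$ unless $p(t)\le q$.

No feasible schedule buys more than $m_t(q)$ at prices up to $q$. The offline algorithm that fills the cheapest slots first meets this bound at all levels $q<\alpha$ simultaneously. Integrating over the levels gives its value (Appendix A).

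**Lemma 2.** $\displaystyle OPT(t)=\int_0^\alpha\big(c-m_t(q)\big)\,dq.$

## V. Optimal Online Algorithms

### A. Averaging the Threshold Rules

Lemma 2 gives all levels the same weight. The rule at level $q$ saves at least $\alpha-\min\{q,p_{\max}\}$ per unit charged, so we weight it by the reciprocal of this quantity. Define

$$G(x)=\int_{p_{\min}}^{x}\frac{dq}{\alpha-\min\{q,p_{\max}\}},\qquad p_{\min}\le x<\alpha .$$

For $x\le p_{\max}$, this is $G(x)=\ln\frac{\alpha-p_{\min}}{\alpha-x}$. The next lemma normalizes the weights and defines $\pi^*$ (Appendix B).

**Lemma 3.** *Exactly one $r\in(p_{\min},\alpha)$ satisfies $G(r)=r/\alpha$. With $\pi^*\triangleq\alpha/r$ and $b\triangleq\min\{r,p_{\max}\}$, we have*

$$b-(\alpha-b)G(b)=b/\pi^*. \tag{4}$$

Since $\pi^*G(r)=1$, the function $w(q)=\pi^*/(\alpha-\min\{q,p_{\max}\})$ is a probability density on $[p_{\min},r]$. The deterministic online algorithm $AVG$ charges

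$$v(t)=\int_{p_{\min}}^{r}u_t(q)\,w(q)\,dq .$$

**Theorem 4.** *$AVG$ is $\pi^*$-competitive for every real $c>0$.*

*Proof:* An average of feasible schedules is feasible. If $u_t(q)>0$, then $p(t)\le\min\{q,p_{\max}\}$, so $(\alpha-p(t))w(q)\ge\pi^*$. As $u_t$ vanishes below $p_{\min}$, this gives

$$(\alpha-p(t))\,v(t)\ \ge\ \pi^*\int_0^r u_t(q)\,dq. \tag{5}$$

Sum over $t$, and use $\alpha=\pi^*r$ and Lemma 2:

$$\eta^T\le\alpha c-\pi^*\int_0^r m_T(q)\,dq=\pi^*\int_0^r\big(c-m_T(q)\big)\,dq\le\pi^*\,OPT(T).\qquad∎$$

**Remark:** The function $u_t$ is a step function determined by $p(t)$ and the $\lceil c\rceil$ lowest earlier prices, so $AVG$ is explicit. For example, let $c$ be an integer. Let $z$ be the smaller of $r$ and the $c$-th lowest earlier price, with $z=r$ if there are fewer than $c$ earlier prices. Then $v(t)=\pi^*\big(G(z)-G(p(t))\big)$ if $p(t)<z$, and $v(t)=0$ otherwise.

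### B. The Optimal Competitive Ratio

For the lower bound, we let the price fall from $b$ to $p_{\min}$ and end the input at random. The probability of reaching price $q$ is inversely proportional to $\alpha-q$. Every unit of capacity then earns the same expected saving, wherever the algorithm plans to spend it (Appendix C).

**Theorem 5.** *For every real $c>0$, every deterministic or randomized online algorithm has competitive ratio at least $\pi^*$.*

The two formulas for $\pi^*$ correspond to the two possible values of $b$. Both upper estimates follow from the single inequality $\pi^*p_{\min}\le b$ (Appendix D).

**Theorem 6.** *The number $\pi^*=\alpha/r$ has all the properties in Theorem 1(iii).*

### C. The Algorithms of Yi, Lin and Chen

Theorems 4–6 determine the optimal ratio. This subsection is needed only to show that the particular algorithms of [1] attain it.

*1) Without Charging Rate Limit:* Rescale so that $c=1$. Then $OPT(t)=\min\{\alpha,p(1),\dots,p(t)\}$. Both algorithms are idle when $p(t)\ge\alpha$. When they act, they choose a target $\pi_t$ and charge

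$$v(t)=\frac{[\eta^{t-1}-\pi_t\,OPT(t)]^+}{\alpha-p(t)},\qquad [x]^+=\max\{x,0\}. \tag{6}$$

The *fixed-target* algorithm always uses $\pi_t=\pi^*$. The *adaptive* algorithm uses the root $\pi_t$ of $V_t(\pi)=1$, where

$$V_t(\pi)=\sum_{\tau<t}v(\tau)+\frac{\eta^{t-1}-\pi p(t)}{\alpha-p(t)}+\pi\,G(p(t)). \tag{7}$$

In [1], this formula is given after reducing the input to a decreasing sequence of prices at most $r$. Accordingly, the adaptive algorithm acts when $p(t)$ is at most $r$ and below all earlier prices, and it is idle otherwise.

*2) With Charging Rate Limit:* For $c=k/n>1$ with positive integers $k,n$, the battery is divided into $k$ cells of capacity $1/n$. Each cell has a label, initially $\alpha$. Among the $n$ cells with the largest labels (ties broken arbitrarily), those whose label exceeds $p(t)$ receive this price and take it as their new label. Each cell runs one of the two algorithms above on the prices it receives, and the charges are added.

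**Theorem 7.** *Both algorithms are $\pi^*$-competitive without the rate limit. For rational $c>1$, their cell versions are $\pi^*$-competitive with the rate limit.*

The fixed-target algorithm turns out to satisfy (5) with equality. It therefore never charges more than $AVG$, which explains its feasibility. The proof is in Appendix E.

## VI. Comparison with Alternatives

**The original proof.** The table shows what replaces each step of [1] in the proof of Theorem 1(i)–(iii).

| Task | In [1] | Here |
|---|---|---|
| Capacity constraint | Reduce to decreasing inputs and maximize the total charge (Lemmas 2, 3) | The weights integrate to 1 |
| Rate limit | Distribute prices among sub-problems, for integer and then rational $c$ (Lemmas 9–11, Theorems 12, 14) | The weights integrate to 1 |
| Competitiveness | By design, once feasibility is known | Sum (5) and apply Lemma 2 |
| Lower bound | Two exchange arguments on a worst-case input (Theorems 5, 13) | One expectation |
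| Estimates of $\pi^*$ | Separate arguments for three ranges of $\alpha$ (Theorem 4) | Bound one integrand by its maximum |

**Thresholds that depend on the charge level.** In the spirit of [11]–[13], one might try a different rule. At a price $p\le r$, raise the total charge to $c\,\pi^*G(p)$, as far as the rate limit allows. This rule is not optimal for $EVC$.

Take $c=2$, $\alpha=p_{\max}=1$ and $p_{\min}=1-\frac34e^{1/4}\approx0.037$, so that $\pi^*=4$. Present the two prices $p_{\min}$ and $\lambda=1-\frac34e^{1/8}\approx0.150$. The rule charges one unit in the first slot. It charges nothing in the second, because $c\,\pi^*G(\lambda)=1$. Its ratio is $(p_{\min}+1)/(p_{\min}+\lambda)>5.5$. One cheap slot has made the rule too selective about the rest of the battery. $AVG$ avoids this because each level keeps its own count.

## VII. Conclusion

We have reproved the theorem of Yi, Lin and Chen by writing both the offline optimum and an optimal online algorithm as integrals over threshold rules. In this form, the rate limit and non-integer capacities need no additional argument. The proof uses the linearity of the dissatisfaction term, and the lower bound uses the unknown horizon. We do not address variants that drop either assumption.

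## VIII. Appendix

### A. Proof of Lemma 2

*Proof:* For $p>0$ we have $\alpha-p\le\int_0^\alpha\mathbf 1\{p\le q\}\,dq$, with equality if $p\le\alpha$. Hence the saving of any feasible schedule is at most

$$\int_0^\alpha\sum_{\tau\le t:\ p(\tau)\le q}v(\tau)\,dq\ \le\ \int_0^\alpha m_t(q)\,dq .$$

Now fill the slots priced below $\alpha$ in increasing order of price, until the battery is full or no such slot remains. This schedule makes both bounds equalities. Subtracting the saving from $\alpha c$ proves the lemma. ∎

### B. Proof of Lemma 3

*Proof:* For $q>p_{\min}$, the integrand of $G$ exceeds $1/(\alpha-p_{\min})$, which exceeds $1/\alpha$. Thus the continuous function $G(x)-x/\alpha$ is strictly increasing, and it is positive for $x$ near $\alpha$. It is negative at $p_{\min}$, so it has exactly one zero $r$.

Splitting the integral at $b$ gives

$$\frac r\alpha=G(b)+\frac{r-b}{\alpha-b}.$$

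Multiplying by $\alpha-b$ gives $(\alpha-b)G(b)=b-br/\alpha$, which is (4). ∎

### C. Proof of Theorem 5

*Proof:* Take equally spaced prices $b=q_0>q_1>\dots>q_n=p_{\min}$. Block $j$ consists of $\lceil c\rceil$ slots at price $q_j$. Present blocks $0,\dots,J$, where $J\in\{0,\dots,n\}$ is drawn in advance with

$$\Pr[J\ge j]=\frac{\alpha-b}{\alpha-q_j}.$$

The offline optimum is $c\,q_J$.

Fix a $\pi$-competitive algorithm. Let $x_j$ be its expected charge in block $j$ when all the blocks are presented, so that $\sum_jx_j\le c$. Since the algorithm is online, $x_j$ is also its expected charge in block $j$ for every value $J\ge j$. By (1),

$$\pi c\,\mathbb E[q_J]\ \ge\ \mathbb E[\eta^T]=\alpha c-\sum_{j=0}^n\Pr[J\ge j]\,(\alpha-q_j)\,x_j=\alpha c-(\alpha-b)\sum_{j=0}^nx_j\ \ge\ bc .$$

As $n\to\infty$, convergence of Riemann sums and (4) give

$$\mathbb E[q_J]=b-\sum_{j=1}^n(q_{j-1}-q_j)\frac{\alpha-b}{\alpha-q_j}\ \longrightarrow\ b-(\alpha-b)G(b)=\frac b{\pi^*}.$$

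Hence $\pi\ge\pi^*$. ∎

### D. Proof of Theorem 6

*Proof:* If $r>p_{\max}$, then (4) is (2). If $r\le p_{\max}$, then $\pi^*G(r)=1$ is (3). The root of (3) is unique because $\ln\frac{\alpha-p_{\min}}{\alpha-x}-\frac x\alpha$ is strictly increasing in $x=\alpha/\pi\in(0,\alpha)$.

By the monotonicity in Appendix B, $r>p_{\max}$ holds exactly when $\alpha>p_{\max}$ and $\alpha G(p_{\max})<p_{\max}$. As $\alpha$ runs over $(p_{\max},\infty)$, the quantity

$$\alpha G(p_{\max})=\int_{p_{\min}}^{p_{\max}}\frac{\alpha}{\alpha-q}\,dq$$

decreases strictly and continuously from $\infty$ to $p_{\max}-p_{\min}$. So $\alpha^*$ exists and is unique, and $r>p_{\max}$ exactly when $\alpha>\alpha^*$. The same limit shows that the denominator of (2) tends to $p_{\min}$, so $\pi^*\to\theta$.

Finally, the integrand of $G$ is at most $1/(\alpha-b)$ on $[p_{\min},r]$. Therefore $r/\alpha\le(r-p_{\min})/(\alpha-b)$, which rearranges to

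$$\pi^*p_{\min}\le b=\min\{\alpha/\pi^*,\,p_{\max}\}.$$

This gives both $\pi^*\le\sqrt{\alpha/p_{\min}}$ and $\pi^*\le\theta$. ∎

### E. Proof of Theorem 7

*Proof:* **Fixed target, $c=1$.** By (6), $\eta^t=\min\{\eta^{t-1},\pi^*OPT(t)\}$, and $\eta^0=\pi^*r$. Hence

$$\eta^t=\pi^*\min\{r,OPT(t)\}=\pi^*\int_0^r\big(1-m_t(q)\big)\,dq .$$

So the ratio is at most $\pi^*$, and taking differences gives (5) with equality. The algorithm thus charges no more than $AVG$ in any slot, and it is feasible.

**Adaptive target, $c=1$.** Before the algorithm first acts, $\eta^t=\pi^*r\le\pi^*OPT(t)$. Later idle slots change neither $\eta^t$ nor $OPT(t)$. We may therefore delete the idle slots, after which $OPT(t)=p(t)$ for $t\ge1$. Put $p(0)=r$ and $\pi_0=\pi^*$. We show by induction that

$$0\le\pi_t\le\pi^*,\qquad \eta^t=\pi_t\,p(t),\qquad \sum_{\tau\le t}v(\tau)+\pi_t\,G(p(t))=1. \tag{8}$$

These relations give both feasibility and the ratio, and they hold at $t=0$.

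Assume them at $t-1$, and write $y=\sum_{\tau<t}v(\tau)$. The affine function $V_t$ is strictly decreasing, because $G(p(t))<p(t)/(\alpha-p(t))$. Since $\eta^{t-1}\ge\alpha(1-y)\ge0$, we have $V_t(0)\ge1$. Since the integrand of $G$ is nondecreasing,

$$V_t(\pi_{t-1})=y+\pi_{t-1}\Big(\frac{p(t-1)-p(t)}{\alpha-p(t)}+G(p(t))\Big)\le y+\pi_{t-1}G(p(t-1))=1 .$$

Thus $0\le\pi_t\le\pi_{t-1}$, and the expression inside the bracket in (6) is nonnegative. Now (6) and $V_t(\pi_t)=1$ give the two equalities in (8).

**Cells, $c=k/n>1$.** Each cell charges at most $1/n$ in total, and at most $n$ cells charge in any slot. So the combined schedule is feasible.

Fix $q<\alpha$. A price above $q$ leaves the number of labels above $q$ unchanged. A price at most $q$ reduces that number by $n$, or to zero if fewer than $n$ remain. After slot $T$, the number is therefore $n(c-m_T(q))$. A cell with final label $\mu_i$ has offline optimum $\mu_i/n$. Adding the guarantees of the cells and applying Lemma 2,

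$$\eta^T\le\pi^*\sum_{i=1}^k\frac{\mu_i}{n}=\pi^*\int_0^\alpha\big(c-m_T(q)\big)\,dq=\pi^*\,OPT(T).\qquad∎$$
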